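# Crosstalk and slow fluctuations of inhibition in an attractor neural network model of the hippocampus: Depinning threshold in one dimension, at low noise and subextensive load

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an attractor network stores several spatial maps, their crosstalk pins the clump of activity. We ask whether the same crosstalk can transport the clump when only the global activity level varies in time. We answer for the binary place-cell model of Monasson and Rosay with one-dimensional maps, exponential flip rates, $L=\lfloor N^a\rfloor$ additional maps ($0<a<1/4$) and slow variations. The number of cells $N$ is sent to infinity, then the noise $T$ to zero. There is a sharp threshold amplitude $\delta_c=T\log(1/T)/\kappa$, where $\kappa$ is the persistence exponent of an explicit Gaussian process. Below it, no slow waveform frees the clump in polynomial time. Above it, random variations carry the clump around the environment in a time of order $N/\sqrt L$, and a waveform adapted to the maps steers it to prescribed positions. A rhythm with one rise and one fall per cycle, of period of order $N/\sqrt L$ and chosen independently of the maps, leaves the clump pinned at amplitudes as large as $T^{2/3}\gg\delta_c$.

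## I. Introduction

Hippocampal place cells fire at specific locations, which are reshuffled from one environment to the next. Attractor models store the resulting maps in one recurrent network, where a position is represented by a localized clump of activity [1–3]. Monasson and Rosay [4] analyzed the motion of this clump in a network of $N$ binary cells. With a single map they found a diffusion coefficient of order $1/N$, so that a lap of the environment takes a time of order $N$. With $L$ further maps, their replica calculation gives pinning barriers of order $\sqrt L$. They also simulated a sinusoidal modulation of the fraction $f$ of active cells, as a model of the theta rhythm, and saw no significant gain in mobility.

Their discussion treats $f$ as a parameter that sets the height of the barriers. But $f$ also sets the width of the clump, and hence the location of the barriers. Can a signal that is the same for all cells use the crosstalk to transport the clump, and how strong must it be?

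We settle this question for one-dimensional maps, low noise, slow signals and $L=\lfloor N^a\rfloor$ with $0<a<1/4$. Above a sharp threshold, irregular variations of $f$ produce a lap in a time of order $N/\sqrt L$. In this regime, storing more maps makes the clump faster, and no transition between maps occurs. A simple rhythm fails even well above the threshold.

Earlier remedies for pinning act on individual cells or synapses, through adaptation [5], homeostatic scaling [6] or optimized couplings [7,8]. Transport by a time-dependent potential is the principle of pulsating ratchets [9]. The closest physical precedent we know concerns magnetic skyrmions: their pinning sites depend on their size, and an oscillating field enhances their diffusion [10]. We know of no earlier threshold, or separation between rhythmic and irregular inhibition, for an attractor network.

The motion of bumps in heterogeneous neural fields was derived perturbatively in [11]. Rigorous phase reductions exist for rotators [12], rotators with quenched frequencies [13], and a single ring of spiking neurons [14]. We borrow their iteration over short time windows. The new difficulty is that terms of natural size $L/N$ must cancel to leave a drift of size $\sqrt L/N$.

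Section II defines the model and Section III states the results. Section IV derives the equation of motion, Section V locates the threshold, and Section VI treats rhythms.

## II. Reminder on the model and its clump phase

Cell $i$ has its place field at $x_i^\ell=\pi^\ell(i)/N\in\mathbb T=\mathbb R/\mathbb Z$ in map $\ell$. Here $\pi^0$ is the identity and $\pi^1,\dots,\pi^L$ are independent uniform permutations. With $J_w$ the indicator of $[-w/2,w/2]$, the energy of $\sigma\in\{0,1\}^N$ is

$$E=-\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad J_{ij}=\frac1N\sum_{\ell=0}^LJ_w(x_i^\ell-x_j^\ell).\tag{1}$$

Each pair made of an active and a silent cell swaps states at rate $(\nu/N)e^{-\beta\Delta E/2}$, where $\beta=1/T$ and $\nu=1/[f(1-f)]$. This is the first of the two rate functions proposed in [4].

Throughout we fix $0<w<1$, a compact interval $I\subset(w/2,1-w/2)$, an interior point $f_0$ of $I$, and $0<a<1/4$. We set

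$$L=\lfloor N^a\rfloor,\qquad t_*=N/\sqrt L .\tag{2}$$

A *protocol of amplitude $\delta$* is a function $f(t)=\phi(t/t_*)$, where $\phi$ takes values in $[f_0-\delta,f_0+\delta]\subset I$ and has Lipschitz constant at most $L$ on the time interval considered. It may depend on the maps, but not on the neural activity. At each integer time the number of active cells is brought to $\lfloor Nf(t)\rfloor$ by activating or silencing uniformly chosen cells, one after another.

In the following two families, $\phi$ may depend on $T$ but not on $N$ or on the maps.

- A *rhythm* is a periodic Lipschitz $\phi$ with one rising and one falling phase per period, such as a sinusoid. The period is arbitrary.
- An *irregular protocol* is a piecewise linear $\phi$. The pieces have independent exponential durations with a common, arbitrary mean. The values at the knots are independent and uniform in $[f_0-\delta,f_0+\delta]$.

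The clump profile solves [3]

$$\log\frac{\rho_f}{1-\rho_f}=\beta J_w*\rho_f+\text{const},\qquad\int\rho_f=f.\tag{3}$$

Write $v=\rho(1-\rho)$, $s=\sqrt v$ and $\rho_{x,f}=\rho_f(\cdot-x)$. Let $k(z)=\frac14\operatorname{sech}^2(z/2)$, and let $k_T$ be the periodization of $T^{-1}k(\cdot/T)$. Appendix A proves the following.

**Lemma 1.** *For small $T$ and $f\in I$, Eq. (3) has an even solution $\rho_f(y)$, smooth in $(y,f)$, with these properties.*

1. *The relations $\rho_f=k_T*1_{[-f/2,f/2]}$ and $\beta\int v=2$ hold up to $O(e^{-c/T})$, with any fixed number of derivatives.*
2. *On functions of zero mean, the quadratic form of $\mathbf H=1/v-\beta J_w*$ is nonnegative. Its kernel is spanned by $\rho_f'$, and it has a gap above zero.*

We start from independent cells with means $\rho_{f(0)}(x_i^0)$, conditioned on the number of active cells. The position $X_t$ is the argument of $\sum_j\sigma_j(t)e^{2\pi\mathrm ix_j^0}$, divided by $2\pi$ and lifted to $\mathbb R$ with $X_0$ near $0$.

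## III. Overview of results

Let $B$ be a white noise on $\mathbb R$ and $Z=\sqrt2\,k*B$. Define

$$\kappa=-\lim_{n\to\infty}\frac1n\log\mathbb P\big(Z\le0\text{ on }[0,n]\big),\qquad\Lambda=\log\frac1T,\qquad\delta_c=\frac{T\Lambda}{\kappa}.\tag{4}$$

We shall see that $0<\kappa<\infty$. The threshold $\delta_c$ does not depend on $w$, $f_0$ or $a$. "With high probability" (whp) means $\lim_{T\to0}\liminf_{N\to\infty}\mathbb P=1$.

**Theorem 1.** *In the setting of Section II, fix $0<\epsilon<1$ and $b\ge1$.*

*(i) If $\delta\le(1-\epsilon)\delta_c$, then under any protocol of amplitude $\delta$, whp $|X_t|\le T^{\epsilon/3}$ for all $t\le N^b$.*

*(ii) If $\delta\ge(1+\epsilon)\delta_c$, then under an irregular protocol of amplitude $\delta$, whp the first time at which $|X_t|\ge1$ lies between $t_*/C$ and $Ct_*$.*

*(iii) If $\delta\ge(1+\epsilon)\delta_c$, then for any targets $y_1,\dots,y_m\in\mathbb R$ and tolerance $d>0$ there is a protocol of amplitude $\delta$, depending on the maps, under which whp $X_t$ comes within $d$ of the targets, in this order, before time $Ct_*$.*

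*(iv) If $\delta_c\le\delta\le T^{2/3}$, then under any rhythm of amplitude $\delta$, whp $|X_t|\le\delta\Lambda^2$ for all $t\le N^b$.*

*The constant $C$ may depend on $T$ and the other data, but not on $N$.*

The proof rests on an equation of motion. Write $\langle u\rangle=N^{-1}\sum_iu_i$, with products of vectors taken componentwise. Functions on $\mathbb T$ are evaluated at the points $x_i^0$. For $p\in\mathbb Z_N$ define

$$\omega_{\ell,p}(i)=e^{2\pi\mathrm ipx_i^\ell},\qquad\lambda_p=\langle J_w\,\omega_{0,p}\rangle,\qquad\tilde\lambda_p(f)=\frac{\lambda_p}{1-\beta\lambda_p\int v}\quad(p\ne0).$$

The denominator is bounded below, since $|\lambda_p|\le1/\pi+o(1)$ for $p\neq0$ and $\beta\int v$ is close to $2$. The landscape, mobility and velocity field are

$$F_N(x,f)=-\frac N2\sum_{\ell\ge1,\,p\ne0}\tilde\lambda_p\,|\langle\omega_{\ell,p}\rho_{x,f}\rangle|^2,\qquad\mu(f)=\frac{\beta\nu\int s}{\int\rho_f'^2/s},\qquad V_N=-\frac{\mu\,\partial_xF_N}{\sqrt L}.\tag{5}$$

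The symbol $\tilde O$ hides powers of $\log N$.

**Theorem 2.** *In the setting of Section II, fix a small $T$ and $b\ge1$. For a set of maps of probability tending to one, and every protocol, the following holds with probability $1-O(1/N)$ over the neural noise. For all $t\le t'\le N^b$ with $t'-t\le t_*$,*

$$X_{t'}-X_t=\frac1{t_*}\int_t^{t'}V_N\big(X_r,f(r)\big)\,dr+\tilde O\big(L^{-1/4}+L^2N^{-1/2}\big),\tag{6}$$

*and $\langle\omega_{\ell,p}\,\sigma(t)\rangle=\tilde O(N^{-1/2})$ for all $\ell\ge1$, $p\ne0$.*

*Moreover, $V_N$ converges in law in $C^1(\mathbb T\times I)$ to $V=-\mu\,\partial_xG$, where $G$ is the centered Gaussian field with covariance*

$$\mathbb E\,G(x,f)G(x',f')=\sum_{p\ge1}\tilde\lambda_p(f)\tilde\lambda_p(f')\Big(\int\rho_{x,f}\,\rho_{x',f'}-ff'\Big)^2\tag{7}$$

*and $\lambda_p$ is replaced by its limit $\sin(\pi pw)/(\pi p)$.*

At coinciding points, (7) equals $T^2(q-f^2)^2\varphi(q,T)$ in the notation of [4]. This agrees with the replica variance found there, to first order in the load.

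## IV. Collective motion under a varying inhibition

This section proves Theorem 2. Constants may depend on $T$. We put

$$\eta=N^{-1/2},\qquad\zeta=L^{3/2}\eta^2\ll\eta,\qquad\tau=\log^2N.$$

*Negligible* means smaller than every power of $N$. Riemann sums of smooth periodic functions equal their integrals up to negligible errors.

### A. Transition rates near the clump

Let $\Omega=\{\omega_{\ell,p}:\ell\ge1,\ p\ne0\}$ and $\Omega_1=\Omega\cup\{1\}$, and write $\lambda_\omega=\lambda_p$. Let $\|u\|$ be the sum of the moduli of the Fourier coefficients of $u$ in map $0$. This norm is submultiplicative.

For a bounded array, $\sum_ic_{i,\pi(i)}$ deviates from its mean by $z\sqrt N$ with probability at most $Ce^{-cz^2}$ [15]. A union bound gives, outside a negligible set of maps,

$$|\langle u\,\omega\bar\omega'\rangle|\le\|u\|\,\eta\log N\qquad\text{for all }u\text{ and all distinct }\omega,\omega'\in\Omega_1.\tag{8}$$

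We fix such maps. Removing the uniform mode of each map changes no energy difference. It leaves the matrix $\bar J=\bar J^0+K$, where $Ku=\sum_\Omega\lambda_\omega\omega\langle\bar\omega u\rangle$.

Since $|\lambda_p|\le1/(2|p|)$ for $0<|p|\le N/2$, we have $\sum_\Omega|\lambda_\omega|=\tilde O(L)$ and $\sum_\Omega\lambda_\omega^2\le L$. By (8), the Gram matrix of the vectors $|\lambda_\omega|^{1/2}\omega$ has bounded operator norm. Hence so does $\bar J$.

Choose a reference $(\theta,f)$ with $f(t)-f=\tilde O(\zeta)$, and set $\rho=\rho_{\theta,f}$ and $\xi=\sigma-\rho$. By (3),

$$\beta\bar J\sigma=\log\frac\rho{1-\rho}+\text{const}+g,\qquad g=\beta\bar J^0\xi+\beta K\sigma+O(1/N).$$

Put $P=\frac{1-\sigma}{1-\rho}e^{g/2}$ and $Q=\frac\sigma\rho e^{-g/2}$. Cell $i$ is silenced and cell $j$ activated at rate

$$\frac{\tilde\nu}N\,(sQ)_i\,(sP)_j\,e^{-\beta\bar J_{ij}/2},\qquad\tilde\nu=\nu+\tilde O(\zeta),\tag{9}$$

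where $\tilde\nu$ does not depend on $i,j$. The last factor is $1-\beta\bar J_{ij}/2+O(L^2/N^2)$. Since $\bar J$ is a bounded operator, for bounded $y$ and $g$ the generator $\mathcal L$ of the swaps satisfies

$$\mathcal L\langle y\sigma\rangle=\tilde\nu\big[\langle ysP\rangle\langle sQ\rangle-\langle ysQ\rangle\langle sP\rangle\big]+O(1/N).\tag{10}$$

We measure the distance from the clump by

$$m_1=\max|\langle\omega_{0,p}\,\omega\,\xi\rangle|,\qquad m_2=\max|\langle\omega_{0,p}\,\omega\omega'\xi\rangle|,$$

with maxima over $p\in\mathbb Z_N$ and $\omega,\omega'\in\Omega_1$. Suppose for now that

$$m_1=\tilde O(\eta),\qquad m_2=\tilde O(\sqrt L\,\eta).\tag{11}$$

Then, up to $O(1/N)$, $g$ is a sum of modes $\omega_{\ell,p}$, $\ell\ge0$, with coefficients $\tilde O(|\lambda_p|\eta)$. Expanding $g$ in these modes and using (8), we get for $\|u\|\le C$ and $\omega\in\Omega_1$

$$\begin{gathered}\max_i|g_i|=\tilde O(L\eta),\qquad\langle g^2\rangle\le CL(m_1+\eta\log N)^2,\\
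\langle u\bar\omega\xi g\rangle=\tilde O(\zeta),\qquad|\langle u\xi g^2\rangle|+\langle|g|^3\rangle=\tilde O(L\eta\zeta),\\
\langle u\bar\omega K\sigma\rangle=1_{\omega\ne1}\,\lambda_\omega\langle u\rangle\langle\bar\omega\sigma\rangle+\tilde O(L\eta^2).\end{gathered}\tag{12}$$

Consequently

$$\begin{gathered}\langle u\bar\omega P\rangle,\ \langle u\bar\omega Q\rangle=1_{\omega=1}\langle u\rangle+\tilde O(\eta),\\
\langle u\bar\omega(P-Q)\rangle=\langle u\bar\omega(g-\xi/v)\rangle+\tilde O(\zeta).\end{gathered}\tag{13}$$

### B. The clump keeps its shape

Let $\gamma=\nu\langle s\rangle/s$, $\mathbf Du=\nu s(\langle s\rangle u-\langle su\rangle)$ and, on vectors, $\mathbf H=1/v-\beta\bar J^0$. Define

$$\begin{aligned}\mathbf A_1&=\mathbf{HD},&Y_1(u)&=\langle u\xi\rangle,\\
\mathbf A_\omega u&=\gamma u-\beta\lambda_\omega\langle\gamma vu\rangle,\quad&Y_\omega(u)&=\langle u\bar\omega\xi\rangle-\beta\tilde\lambda_\omega\langle\bar\omega\rho\rangle\langle uv\rangle\qquad(\omega\in\Omega).\end{aligned}$$

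Substituting (12) and (13) into (10) gives

$$\mathcal LY_\omega(u)=-Y_\omega(\mathbf A_\omega u)+\tilde O(\zeta),\qquad\omega\in\Omega_1.\tag{14}$$

The function $\psi=\rho'/s$ is odd about $\theta$ and is an approximate zero mode of $\mathbf A_1$. Appendix B proves the following.

**Lemma 2.** *For $\|u\|\le1$ there are bounded numbers $c_1,c_2$ such that, for $t\le\tau$ and $\omega\in\Omega$,*

$$\|e^{-t\mathbf A_\omega}u\|\le Ce^{-ct},\qquad\|e^{-t\mathbf A_1}u-c_1-c_2\psi\|\le Ce^{-ct}+\tilde O(1/N).$$

Keep the reference fixed during a window $[t_0,t_0+\tau]$. The protocol forces $\tilde O(L^{3/2})$ flips in this window, which change $Y_\omega(u)$ by $\tilde O(\zeta)$. As long as (11) holds, (14) integrates to

$$Y_\omega(u)\big|_t=Y_\omega\big(e^{-(t-t_0)\mathbf A_\omega}u\big)\big|_{t_0}+M_\omega(u)+\tilde O(\zeta).\tag{15}$$

Here $M_\omega(u)$ is the stochastic integral, over $r\in[t_0,t]$, of the test vector $\bar\omega\,e^{-(t-r)\mathbf A_\omega}u$ against the compensated swaps.

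The jumps of this integral are $O(1/N)$ and occur at total rate $O(N)$. Freedman's inequality [16] bounds it by $\eta\log^2N$ outside a negligible event. A union bound makes this simultaneous in $\omega$, in the Fourier modes of $u$, and in times on a grid of mesh $1/N$. The bound extends to all times, since at most $\log^2N$ swaps occur between grid points.

Define the phase $\Theta_t$ as the zero, near the reference, of $\theta\mapsto\langle\psi_{\theta,f(t)}\,\sigma(t)\rangle$. At the reference this function is $O(m_1)+\tilde O(\zeta)$, and its slope is $\mathcal N+\tilde O(\eta)$, where $\mathcal N=\int\rho'^2/s>0$. So $\Theta_t$ is well defined and differs from the reference by $O(m_1)+\tilde O(\zeta)$.

Call a time *good* if, with reference $(\Theta_t,f(t))$,

$$m_1\le\eta\log^3N,\qquad m_2\le\sqrt L\,\eta\log^5N.$$

Time $0$ is good by Hoeffding's inequality, since the event we condition on has probability of order $\eta$. Start a window at a good time, and stop if either quantity exceeds $\log N$ times its bound.

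Initially $Y_1(1)$ and $Y_1(\psi)$ are $O(\zeta)$. Thus (15) and Lemma 2 give

$$m_1(t)\le Ce^{-c(t-t_0)}\eta\log^3N+C\eta\log^2N.$$

For $m_2$, Eqs. (10) and (13) give, for any bounded $y$,

$$\mathcal L\langle y\sigma\rangle=-\langle\gamma y\xi\rangle+O(\langle|g|\rangle)+\tilde O(\eta).$$

We integrate this as in (15), using $\|e^{-\gamma t}\|\le Ce^{-ct}$ and the bound on $\langle g^2\rangle$:

$$m_2(t)\le Ce^{-c(t-t_0)}\sqrt L\,\eta\log^5N+C\sqrt L\,\eta\log^4N.$$

So the process is not stopped. Updating the reference at the end of the window changes $m_1$ and $m_2$ by $O(\eta\log^2N)$, and the final time is good again.

By induction, outside a negligible event, (11) holds up to time $N^b$. The phase moves by $\tilde O(\eta)$ in any time $\tau$, and $X_t=\Theta_t+\tilde O(\eta)$. Together with (8), this also proves the bound on $\langle\omega\sigma\rangle$ in Theorem 2. From now on all quantities are set to zero once these bounds fail. This changes conditional expectations negligibly, outside a negligible event.

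### C. Drift of the center

Take the current reference $(\Theta_t,f(t))$. A swap $i\to j$ changes $\Theta$ by

$$-\frac{\psi_j-\psi_i}{N(\mathcal N+\tilde O(\eta))}+O(N^{-2}),$$

with a denominator that does not depend on $i,j$. Since $\langle\rho'\rangle$ is negligible, (10) and (13) give

$$\mathcal L\langle\psi\sigma\rangle=\nu\langle s\rangle\langle\rho'(P-Q)\rangle+\tilde O(\eta^2).$$

We now expand one order further:

$$P-Q=g-\frac\xi v+\frac{1-2\rho}{2v}\,\xi g-\frac{\xi g^2}{8v}+O(|g|^3).$$

The term in $g^2$ alone has cancelled. The linear contribution of map $0$ is $-\langle\xi\,\mathbf H\rho'\rangle=O(1/N)$. Its contribution to the term in $\xi g$ is $\tilde O(m_1^2)$. With the odd function $\chi=\rho'(1-2\rho)/(2v)$, Eq. (12) therefore yields

$$\mathcal L\Theta=-\mu R+\tilde O(\eta^2+L\eta\zeta),\qquad R=\sum_\Omega\lambda_\omega\langle\omega(\rho'+\chi\xi)\rangle\langle\bar\omega\sigma\rangle=\tilde O(L\eta^2).\tag{16}$$

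It remains to average $R$. We condition on the past $\mathcal F_{t-\tau}$ and switch to the reference of time $t-\tau$. The brackets in $R$ have derivatives $\tilde O(\eta)$ in $\theta$ and $f$, so the switch costs $\tilde O(L\eta^3)$. Since $\chi v$ is odd,

$$\langle\omega\chi\xi\rangle=Y_{\bar\omega}(\chi),\qquad\langle\bar\omega\sigma\rangle=\frac{\langle\bar\omega\rho\rangle}{1-\beta\lambda_\omega\int v}+Y_\omega(1),$$

up to negligible errors. By (15) and Lemma 2, each $Y$ equals the corresponding $M$ up to $\tilde O(\zeta)$. The terms of $R$ that are linear in $M$ have conditional mean zero.

The mean of $M_{\bar\omega}(\chi)M_\omega(1)$ is the mean of the integrated covariation. The two test vectors are

$$y=\omega\,e^{-r\mathbf A_\omega}\chi,\qquad y'=\bar\omega\,e^{-r\mathbf A_\omega}1,\qquad0\le r\le\tau.$$

By (9), the covariation rate is

$$\frac\nu N\Big[\langle yy'sP\rangle\langle sQ\rangle+\langle yy'sQ\rangle\langle sP\rangle-\langle ysP\rangle\langle y'sQ\rangle-\langle ysQ\rangle\langle y'sP\rangle\Big]+\tilde O(\zeta/N).$$

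Up to negligible errors, $\mathbf A_\omega$ preserves parity about $\theta$. So $yy'$ is a smooth odd function of the position in map $0$, and by (13) the square bracket is $\tilde O(\eta)$. Summing over $\Omega$,

$$\mathbb E[R_t\mid\mathcal F_{t-\tau}]=\sum_\Omega\tilde\lambda_\omega\langle\omega\rho'\rangle\langle\bar\omega\rho\rangle+\tilde O(L\eta\zeta)=\frac{\partial_xF_N(X_t,f(t))}N+\tilde O(L\eta\zeta).\tag{17}$$

Now integrate over an interval of length at most $t_*$. There are four errors.

1. The remainders in (16) and (17) contribute $\tilde O(L^{-1/2}+L^2\eta)$. The initial interval $[0,\tau]$ contributes less.
2. The integrals of $\mu\,(R_t-\mathbb E[R_t\mid\mathcal F_{t-\tau}])$ over alternate blocks of length $\tau$ are martingale differences of size $\tilde O(L\eta^2)$. Their sum is $\tilde O(L\eta^2\sqrt{t_*})=\tilde O(L^{3/4}\eta)$.
3. The martingale of the swaps in $\Theta$ is $\tilde O(\sqrt{t_*/N})=\tilde O(L^{-1/4})$.
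4. The protocol forces $O(NL)$ flips, each moving $\Theta$ by $O(1/N)$. Each has conditional mean $\tilde O(\eta/N)$, because $\psi$ has average $\tilde O(\eta)$ over both the active and the silent cells. Also $\partial_f\Theta=\tilde O(\eta)$, because $\partial_f\psi$ is odd. The total is $\tilde O(L\eta)$.

A union bound over integer endpoints proves (6).

### D. Statistics of the landscape

The landscape $F_N$ is a sum of $L$ independent copies of

$$-\frac12\sum_{p\ne0}\tilde\lambda_p|z_p(\rho_{x,f})|^2,\qquad z_p(u)=\sqrt N\langle\omega_{1,p}\,(u-\langle u\rangle)\rangle.$$

We have $\mathbb E\,z_p(u)z_{p'}(u')=1_{p+p'=0}\frac N{N-1}\big(\langle uu'\rangle-\langle u\rangle\langle u'\rangle\big)$. So the mean of $\partial_xF_N$ is negligible.

For bounded test vectors, the fourth moments of the $z_p$ obey Wick's formula up to $O(1/N)$, uniformly in the frequencies. To see this, group the four cell indices by their pattern of coincidences. The pairings give Wick's terms up to $O(1/N)$. Every other pattern contributes $O(1/N)$, because both $\omega_{1,p}$ and $u-\langle u\rangle$ sum to zero.

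The covariance of one summand thus tends to (7), the total error from Wick's formula being $O(\log^2N/N)$. The same holds for derivatives of any order. The fourth moments of a summand and of its derivatives are $O(\log^4N)=o(L)$, so Lyapunov's theorem gives finite-dimensional convergence. The bounded second moments of all derivatives give tightness in $C^1$ by Sobolev embedding. This completes the proof of Theorem 2. ∎

## V. The depinning threshold

In the estimates on $V$ below, constants do not depend on $T$. We use a standard consequence of the Dudley and Borell–TIS inequalities [17]. Consider a centered Gaussian field in one or two variables with variance $O(r)$, where $r\ge T^2$. Suppose that the size of its domain and the variances of its derivatives are polynomial in $1/T$. Then its supremum is $O(\sqrt{r\Lambda})$ outside an event of probability $T^3$.

### A. The force acts on the two edges

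Let $\tilde k\ge0$ be a smooth even truncation of $k$, supported in $[-\Lambda,\Lambda]$, with $\int(k-\tilde k)^2=O(T^2)$.

**Lemma 3.** *Let $x_0\in\mathbb T$ and $T\Lambda^2\le r\to0$. Put $\hat x=(x-x_0)/T$ and $\hat f=(f-f_0)/(2T)$. There are independent white noises $B_\pm$ and a deterministic $\Gamma(f)>0$ such that, for $|x-x_0|,|f-f_0|\le r$,*

$$V(x,f)=\Gamma(f)\big[\mathcal Z(\hat x,\hat f)+\mathcal E(x,f)\big],\qquad\mathcal Z=Z_+(\hat x+\hat f)+Z_-(\hat x-\hat f).\tag{18}$$

*Here $Z_\pm=\tilde k*B_\pm$, and $\sup|\mathcal E|\le h_r:=C\sqrt{r\Lambda}$ outside an event of probability $T^3$.*

*Proof.* Write $\bar\rho=\rho_{x,f}-f$. By (7), $G$ can be realized as $\sum_p\tilde\lambda_p(f)\,\mathcal W_p(\bar\rho\otimes\bar\rho)$, with independent white noises $\mathcal W_p$ on $\mathbb T^2$. By Lemma 1, up to exponentially small errors, $\tilde\lambda_p$ does not depend on $f$ and

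$$\partial_x\bar\rho=k_T(\cdot-x-f/2)-k_T(\cdot-x+f/2).$$

To the same accuracy, $\partial_xG$ is a positive multiple of $\mathcal W(\partial_x\bar\rho\otimes\bar\rho+\bar\rho\otimes\partial_x\bar\rho)$ for a single white noise $\mathcal W$.

Let $\varrho$ equal $\rho_{x_0,f_0}-f_0$, set to zero within distance $2r$ of the edges $x_0\pm f_0/2$. In the window, $\int(\bar\rho-\varrho)^2=O(r)$. Replace the undifferentiated $\bar\rho$ by $\varrho$, and $k$ by $\tilde k$. The relative variance of the error is $O(r)$.

For $u$ supported within $2r$ of the edges, $u$ is orthogonal to $\varrho$. So $u\mapsto u\otimes\varrho+\varrho\otimes u$ is a multiple of an isometry. Composed with $\mathcal W$, it defines independent white noises near the two edges. Rescaling by $T$, absorbing signs and extending the noises independently to $\mathbb R$ gives (18). The supremum estimate bounds $\mathcal E$. ∎

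### B. Barriers that survive every activity level

Let $p_n(h)=\mathbb P(Z\le h\text{ on }[0,n])$. The following arguments are standard in the theory of persistence [18].

The covariance of $Z$ is nonnegative, so Slepian's inequality gives $p_{n+n'}\ge p_np_{n'}$. Also $p_1(h)>0$ for every $h$, by a Cameron–Martin shift of $B$. Hence $\kappa(h)=-\lim n^{-1}\log p_n(h)$ exists and is finite. It is convex, because Gaussian measures are log-concave [19], and is therefore continuous.

To see that $\kappa=\kappa(0)>0$, sample $Z$ at $j$ points spaced so widely that their correlation matrix has spectrum in $[1/2,3/2]$. Bounding the Gaussian density shows that all samples are negative with probability at most $(\sqrt3/2)^j$.

The next statement is a Gaussian version of the Erdős–Rényi law of long runs [20].

**Proposition 4.** *With probability tending to one as $T\to0$, both of the following hold.*

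*(a) There are points $-T^{\epsilon/3}<x_-<0<x_+<T^{\epsilon/3}$ such that $V(x_+,f)<0<V(x_-,f)$ whenever $|f-f_0|\le(1-\epsilon)\delta_c$.*

*(b) For every $x\in\mathbb T$, the function $V(x,\cdot)$ takes both signs on $|f-f_0|\le(1+\epsilon)\delta_c$.*

*Proof.* For fixed $\hat x$, the process $\mathcal Z(\hat x,\cdot)$ has the law of $Z$ with $k$ replaced by $\tilde k$. This replacement changes it by $O(T\sqrt\Lambda)$ outside probability $T^3$. The amplitudes $(1\pm\epsilon)\delta_c$ correspond to intervals $S_\pm$ of $\hat f$ of lengths $(1\pm\epsilon)\Lambda/\kappa$. By continuity of $\kappa(h)$, there is a fixed $h>0$ such that, for small $T$,

$$\mathbb P\big(\mathcal Z(\hat x,\cdot)\le-h\text{ on }S_-\big)\ge T^{1-\epsilon/2},\qquad\mathbb P\big(\mathcal Z(\hat x,\cdot)\le h\text{ on }S_+\big)\le T^{1+\epsilon/2}.\tag{19}$$

We apply Lemma 3 with $r=T^{\epsilon/3}$, so that $h_r\to0$.

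For (a), take $x_0=0$ and the points $\hat x\in\Lambda^2\mathbb Z\cap(0,r/T)$. The first events in (19) at these points are independent. The expected number that occur is at least of order $T^{-\epsilon/6}\Lambda^{-2}\to\infty$. This gives $x_+$, and $x_-$ is found in the same way.

For (b), cover $\mathbb T$ by $O(1/r)$ windows. With probability tending to one, $|\mathcal E|\le h_r$ and $|Z_\pm'|\le C\sqrt\Lambda$ in all of them. Suppose that $V(x,\cdot)\le0$ on the whole amplitude interval. Then the second event in (19) occurs at the nearest point $\hat x\in\Lambda^{-1}\mathbb Z$. There are $O(\Lambda/T)$ such points in total, so this has probability $O(\Lambda T^{\epsilon/2})$. The other sign is symmetric. ∎

### C. Pinning, exploration and steering

We now fix $T$ and realize the convergence $V_N\to V$ almost surely, by Skorokhod's theorem. By (6) and Gronwall's lemma, on bounded intervals of the slow time $\hat t=t/t_*$ the clump follows

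$$\frac{dx}{d\hat t}=V\big(x,\phi(\hat t)\big)\tag{20}$$

with an error tending to zero.

*Proof of Theorem 1(i).* On event (a), for large $N$, $V_N$ is bounded above by a negative constant on a fixed interval around $x_+$, for all allowed $f$. Suppose that the clump crosses this interval to the right before time $N^b$. Cut the crossing into pieces of duration $t_*$. By (6), each full piece has negative displacement, and the last piece has displacement at most $o(1)$. This is a contradiction. The same argument applies at $x_-$. ∎

*Proof of Theorem 1(ii) and (iii).* We use the accessibility argument familiar from randomly switched flows [21]. On event (b), compactness gives $c,d'>0$ with the following property. Every $x$ has an interval $I_x$ of allowed levels, of length $d'$, such that $V\ge c$ on $[x-d',x+d']\times I_x$. We may take $d'$ as small as we like.

Put $\bar V=\max|V|$ and $\Delta=d'/(4\bar V)$. Starting at $x$, ramp $\phi$ into $I_x$ in a time at most $c\Delta/(2\bar V)$. Then keep it in $I_x$ for a time between $\Delta$ and $2\Delta$. The solution of (20) stays within $d'$ of $x$ and advances by at least $c\Delta/2$. There is an analogous move to the left.

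A finite sequence of such moves visits the targets within the given tolerance. The construction applies to $V_N$ itself, with constants uniform in large $N$. This proves (iii).

Under an irregular protocol, two successive pieces realize a move to the right with conditional probability bounded below. A fixed number of consecutive moves advances the solution by $4$. So its exit time from $[-2,2]$ is almost surely finite. Its exit time from $[-\frac12,\frac12]$ is at least $1/(2\bar V)$. Taking $C$ large enough, depending on $T$, proves (ii). ∎

## VI. Rhythmic inhibition

Above the threshold no position blocks the clump at every level $f$. We show that under a rhythm the period map of (20) nevertheless has a trapping interval.

*Proof of Theorem 1(iv).* Apply Lemma 3 with $x_0=0$ and $r=\delta\Lambda^2$. Put $n=\delta/T\ge\Lambda/\kappa$, so that $|\hat f|\le n/2$. We first drop $\mathcal E$ and study

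$$\frac{d\hat x}{d\hat t}=\frac{\Gamma(\phi(\hat t))}T\,\mathcal Z\big(\hat x,\hat f(\hat t)\big).\tag{21}$$

*Step 1: one cycle moves the clump only locally.* Call $z$ a *left stop* if

$$Z_-(z)+\max_{|z'-z|\le n}Z_+(z')<0.$$

Define a *right stop* by exchanging $Z_+$ and $Z_-$. While $\hat f$ rises, the left edge $\hat x-\hat f$ cannot cross a left stop to the right, because its velocity there is negative. While $\hat f$ falls, the right edge $\hat x+\hat f$ cannot cross a right stop to the right.

Let $\Phi$ be the distribution function of $\max_{[0,n]}Z_+$. It is positive and log-concave, hence continuous. By Slepian's inequality and the independence of $Z_\pm$, the interval $[0,n]$ contains a left stop with probability at least

$$\mathbb P\Big(\max_{[-n,2n]}Z_+<\max_{[0,n]}(-Z_-)\Big)\ge\int\Phi^3\,d\Phi=\frac14 .$$

The same holds for right stops. The dependence range of $Z_\pm$ is $2\Lambda=O(n)$. So an interval of length $n(\Lambda-2)$ contains stops of both kinds with probability $1-o(1)$.

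A period consists of at most three monotone pieces. For a solution started at $z_0$, we use on the $j$th piece a stop in $z_0+[(j-1)n\Lambda+2n,\ jn\Lambda]$. With probability $1-o(1)$, the solution therefore stays below $z_0+4n\Lambda$ for the whole period. The estimate is uniform over rhythms.

*Step 2: some starting point does not advance.* The substitution $Z_\pm(z)\mapsto-Z_\mp(2z_0-z)$ preserves the law of $(Z_+,Z_-)$ and reflects the solution about $z_0$. Hence, with probability at least $\frac12-o(1)$, the solution stays within $4n\Lambda$ of $z_0$ and ends the period at or below $z_0$.

This event depends only on the noises within $5n\Lambda$ of $z_0$. The events for $z_0=10jn\Lambda$, $1\le j\le\Lambda/20$, are thus independent. One of them occurs with probability tending to one.

*Step 3: restoring the error.* Add the constant $2h_r/\int\tilde k$ to $B_+$ on $[-2r/T,2r/T]$. This adds $2h_r$ to $\mathcal Z$ throughout the window. The squared Cameron–Martin norm of the shift is

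$$O(h_r^2\,r/T)=O(\delta^2\Lambda^5/T)\to0,$$

since $\delta\le T^{2/3}$. So the shift changes the law of the noises by $o(1)$ in total variation, and Step 2 remains true with $\mathcal Z+2h_r$ in (21).

Because $|\mathcal E|\le h_r$, the curve obtained is a strict supersolution of (20). The true solution from the same point stays below it and ends the period strictly to the left of where it started.

The mirror argument works on the negative side. So the period map of (20) sends a compact interval containing $0$ into its interior, and the trajectories from this interval stay in $|x|\le2r/3$. For large $N$ these strict margins exceed the error made in each period. By induction, the clump stays in $|X_t|\le r$ up to time $N^b$. ∎

## VII. Conclusion

### A. Summary of results

In one dimension, at low noise and with $\lfloor N^a\rfloor$ additional maps, $0<a<1/4$, slow variations of the global activity turn crosstalk into a driving force. They can do so once their amplitude is large enough that no position is a barrier at every activity level. This happens at $\delta_c=T\log(1/T)/\kappa$. Irregular variations then give a lap time of order $N/\sqrt L$, compared with the time of order $N$ found in [4] for a single map. Rhythms with period of order $t_*$ and amplitude up to $T^{2/3}$ leave the clump trapped.

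### B. Biological relevance

In the simulations of [4], each mechanism that increased mobility also made transitions between maps more frequent. In our regime the clump explores its map while no other map is retrieved for any polynomial time.

The mechanism also has a signature that distinguishes it from diffusion. Neural noise disappears from (20), so repeating the same time course of inhibition from the same position replays the same trajectory. Whether the hippocampus uses such a mechanism is beyond what this model can decide.

### C. Possible extensions

The theorems do not cover extensive load, two-dimensional maps, Metropolis rates, or rhythms whose period stays bounded as $N\to\infty$. We have not estimated the constant $C$, which may grow quickly as $T\to0$, and we make no quantitative claim at the parameter values simulated in [4]. We expect the restrictions $a<1/4$ and $\delta\le T^{2/3}$ to be technical, but have not proved this.

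## Appendix A: The clump at low noise

*Proof of Lemma 1.* The function $J_w*1_{[-f/2,f/2]}$ is even and nonincreasing on $[0,1/2]$. Since $w/2<f<1-w/2$, it has slope $-1$ on a fixed neighborhood of $f/2$.

Put $\rho^0=k_T*1_{[-f/2,f/2]}$. After subtracting a constant, $\beta J_w*\rho^0$ equals $(f/2-|y|)/T+O(e^{-c/T})$ near the edges. Elsewhere it has the sign of $f/2-|y|$ and modulus at least $c/T$. Since $k$ is the derivative of the logistic function, $\rho^0$ solves

$$\rho=\big(1+e^{-\beta J_w*\rho-\text{const}}\big)^{-1},\qquad\int\rho=f$$

with an exponentially small residual.

Up to $O(e^{-c/T})$, the function $\sqrt{\beta v}$ is the sum of two $L^2$ unit vectors $s_\pm$, supported near $\pm f/2$. The kernel $J_w$ equals $1$ between points near the same edge and $0$ between points near opposite edges. Hence

$$\mathbf T:=\beta\sqrt v\,J_w\sqrt v=s_+\otimes s_++s_-\otimes s_-+O(e^{-c/T}).\tag{A1}$$

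We have $\mathbf H=v^{-1/2}(1-\mathbf T)v^{-1/2}$, and $u$ has zero mean exactly when $u/\sqrt v\perp\sqrt v$. Compressed to this subspace, $\mathbf T$ is exponentially close to the projector on the odd vector $s_+-s_-$.

On even continuous functions, the linearized equations for $\rho$ and the constant therefore have an inverse whose norm is polynomial in $1/T$. The second derivatives of the equations are also polynomially bounded. The contraction mapping theorem gives an even solution within $O(e^{-c/T})$ of $\rho^0$, smooth in $f$. It is smooth in $y$ because convolution with $J_w$ gains one derivative. Differentiating the equations bounds every derivative by a power of $1/T$, and interpolation gives property 1.

Equation (A1) holds for the exact solution too, so the compression of $\mathbf T$ has exactly one eigenvalue above $1/2$. Differentiating (3) gives $\mathbf H\rho'=0$. That eigenvalue is thus $1$, which proves property 2. ∎

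## Appendix B: Relaxation of the linearized dynamics

*Proof of Lemma 2.* We first use the norm $\langle|u|^2\rangle^{1/2}$.

For $\omega\in\Omega$, the operator $\mathbf A_\omega$ is the product of $u\mapsto u/v-\beta\lambda_\omega\langle u\rangle$ and multiplication by $\gamma v$. Both are uniformly positive, the first because $|\langle u\rangle|^2\le\langle v\rangle\langle|u|^2/v\rangle$. So $\mathbf A_\omega$ is boundedly similar to a uniformly positive symmetric operator, and its semigroup decays exponentially.

The operator $\mathbf D$ annihilates constants and is uniformly positive on vectors of zero mean. Viewed on step functions, the discrete $\mathbf H$ approximates the continuous one in operator norm. By Lemma 1, on vectors of zero mean all eigenvalues of $\mathbf D^{1/2}\mathbf H\mathbf D^{1/2}$ but one are at least $c$.

Up to a negligible error, $\mathbf D\psi=\nu\langle s\rangle\rho'$. Also, $\lambda_p$ is within $O(1/N)$ of its limit. Hence $\|\mathbf{HD}\psi\|=O(1/N)$. The remaining eigenvalue is therefore $O(1/N)$, with eigenvector $\mathbf D^{1/2}\psi+O(1/N)$.

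For $u_t=e^{-t\mathbf A_1}u$ and $t\le\tau$, this gives

$$\mathbf Du_t=c_2\mathbf D\psi+O(e^{-ct})+\tilde O(1/N).$$

Integrating $\dot u_t=-\mathbf{HD}u_t$ determines the constant $c_1$ and gives the claimed bound in the mean-square norm.

Finally, for every $\omega\in\Omega_1$, the operator $\mathbf A_\omega-\gamma$ is bounded from the mean-square norm to $\|\cdot\|$, because $\sum_p\lambda_p^2\le1$. Duhamel's formula around $e^{-\gamma t}$, which satisfies $\|e^{-\gamma t}\|\le Ce^{-ct}$, transfers both estimates to $\|\cdot\|$. ∎
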